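# Blind deconvolution with diverse inputs and a changing channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ahmed, Cosse and Demanet proposed a convex program that recovers $N$ randomly coded messages of length $K$ sent through one unknown channel of length $L$. This note asks whether the channel has to stay fixed, and shows that it does not. Let the impulse response be drawn afresh for every message from an unknown Gaussian law of rank $r$ whose modes are spread in frequency. Then $N$ eigenvector computations and one semidefinite program recover every message and impulse response exactly, with high probability, when $L\gtrsim K+r$ and $N\gtrsim r$ up to log factors. These scalings match the count of unknowns, whereas plain nuclear norm minimization needs $L\gtrsim rK$. The same argument recovers a single message sent through an $S$-sparse channel with unknown support and random signs when $L\gtrsim K+S$ up to log factors.**

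## I. Introduction

We are given $N$ circular convolutions

$$y_n=h_n*(C_nm_n)\in\mathbb R^L,\qquad n\in[N]. \tag{1}$$

The $L\times K$ coding matrices $C_n$ are known and have independent $\mathcal N(0,1)$ entries. The messages $m_n$ and the nonzero impulse responses $h_n$ are unknown. Each pair is determined at best up to a scalar, so we take $\|m_n\|=1$ and seek the matrices $h_nm_n^{\mathrm T}$.

Something must be assumed about $H=[h_1,\dots,h_N]$. In [2], the impulse response lies in a known subspace. Ahmed, Cosse and Demanet [1] exchange this for the assumption that the channel does not change, so that $H$ has rank one. Can both assumptions be dropped at once?

The question arises in the multipath application of [1]. The delay and distortion of each path depend on the geometry and change slowly, while the path gains may fade from one message to the next. With $r$ paths, $H$ has rank at most $r$ and an unknown column space. This model is familiar in pilot-based channel estimation [3].

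Later work on diverse inputs keeps the channel fixed. The program of [1] is analyzed in [4] for sparse responses, and in [5] for $L\gtrsim K^{3/2}$ and $N\gtrsim K^{1/2}$. The least-squares method of [6] attains near-optimal scalings by solving for the common inverse filter, which has no counterpart when $r>1$. Waveforms may vary in [7], but inside a known subspace. We know of no earlier guarantee for (1) with an arbitrary unknown column space of dimension $r>1$.

Let $F$ be the unitary DFT matrix, write $\hat Z=FZ$, and index frequencies by $\ell\in\mathbb Z_L$. For $Z\in\mathbb R^{L\times K}$ put $\mathcal A_n(Z)=\sum_k Z[\cdot,k]*C_n[\cdot,k]$, so that $y_n=\mathcal A_n(h_nm_n^{\mathrm T})$. The program of [1] reads

$$\text{minimize }\ \|[Z_1,\dots,Z_N]\|_*\quad\text{subject to }\ \mathcal A_n(Z_n)=y_n,\ n\in[N]. \tag{2}$$

It exploits the rank $r$ of the whole array but ignores that each block has rank one. Section IV shows that this costs a factor $r$ in the code length. Adding fixed norms is known to be a poor way to exploit two structures at once [8], so we let the objective depend on the data.

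The starting point is that one output already reveals its message approximately. The magnitudes $|\hat y_n[\ell]|$ are phase retrieval measurements of $m_n$, multiplied by gains that are independent of the code. Fix $\beta\ge1$ and a small absolute constant $\epsilon$, chosen in Section III, and set

$$\Lambda=\beta\log(LN),\qquad \tau=\frac{(\epsilon^2/15)^2}{K+\Lambda},\qquad \Omega_n=F^{\mathrm H}\operatorname{diag}\Big(\min\Big\{\frac{|\hat y_n[\ell]|^2}{\|y_n\|^2},\tau\Big\}\Big)F.$$

The *anchor* $a_n$ is a unit leading eigenvector of the real symmetric matrix $C_n^{\mathrm T}\Omega_nC_n$. With $Q_n=I-(1-\epsilon)a_na_n^{\mathrm T}$, we solve

$$\begin{aligned}\text{minimize}\quad&\mathcal R([Z_1a_1,\dots,Z_Na_N])+\gamma\sum_n\|Z_nQ_n\|_*\\ \text{subject to}\quad&\mathcal A_n(Z_n)=y_n,\quad n\in[N].\end{aligned} \tag{3}$$

Here $\mathcal R$ is a norm that expresses the structure of $H$. For the nuclear norm and the $\ell_1$ norm, (3) is a semidefinite program. The anchors are a form of the spectral initialization of [9], [10]. Convex programs built on an anchor appear in [11], and nuclear norms weighted by an approximate subspace in [12].

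As in [1], recovery depends on the spectral coherence

$$\mu^2(v):=L\,\|\hat v\|_\infty^2/\|v\|^2\in[1,L].$$

## II. Main Results

We say that *recovery holds* if $(h_nm_n^{\mathrm T})_n$ is the unique minimizer of (3) with probability $1-\mathcal O((LN)^{-\beta})$. The unit messages are fixed and arbitrary. In a hypothesis, $\gtrsim$ means $\ge$ with a sufficiently large absolute constant. The number $c_1>0$ is a small absolute constant.

The main result allows the channel to be redrawn independently for each message.

**Theorem 1.** *Let $h_n=\sum_{j=1}^r\sigma_j\xi_{jn}\phi_j$. Here the $\phi_j\in\mathbb R^L$ are orthonormal with $\mu(\phi_j)\le\mu$, the $\sigma_j>0$ are arbitrary, and the $\xi_{jn}$ are independent $\mathcal N(0,1)$ variables, independent of the codes. Take $\mathcal R=\|\cdot\|_*$ and $\gamma=c_1/(1+\mu\sqrt{N/L})$. Recovery holds if*

$$L\gtrsim\mu^2(K+r+\Lambda)\Lambda,\qquad N\gtrsim(r+\Lambda)\Lambda. \tag{4}$$

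The decoder uses neither $r$, nor the modes $\phi_j$, nor the strengths $\sigma_j$, and no condition number enters (4). Up to logarithms, the codes need be no longer than if the channel subspace were known [2]. For distinct integer delays, $\mu=1$.

The randomness of the gains can be removed at the price of a quadratic term in $r$.

**Theorem 2.** *Let $H$ be fixed, of rank $r$, and let $P,\Pi$ be the orthogonal projectors onto its column and row spaces. Suppose that for all $\ell,n$,*

$$\mu(h_n)\le\mu,\qquad (FPF^{\mathrm H})_{\ell\ell}\le\mu^2r/L,\qquad \Pi_{nn}\le\nu^2r/N.$$

*With $\mathcal R,\gamma$ as in Theorem 1, recovery holds if*

$$L\gtrsim\mu^2(K+r\Lambda+\nu^2r^2),\qquad N\gtrsim\nu^2r(r+\Lambda). \tag{5}$$

For $r=1$, the parameters $\mu,\nu$ are the coherences $\mu_h,\mu_m$ of [1]. No logarithm multiplies $K$ in (5), so the codes may have constant rate.

If the channels are sparse, they need share nothing, since each output can be decoded alone.

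**Theorem 3.** *Let $N=1$, let $h$ have $S$ nonzero entries, and put $s=\operatorname{sign}(h)$. Take $\mathcal R=\|\cdot\|_1$ and $\gamma=c_1\sqrt{L/\Lambda}$. Recovery holds if*

$$L\gtrsim\mu^2(h)(K+\Lambda)+S\Lambda+\mu(s)\sqrt{S\Lambda(K+\Lambda)}. \tag{6}$$

For any support and amplitudes, independent random signs give $\mu^2(h),\mu^2(s)\lesssim\Lambda$ with high probability, by Hoeffding's inequality. Then $L\gtrsim(K+S+\Lambda)\Lambda$ suffices. In comparison, [4] uses $N\gtrsim\log^2(LN)$ inputs through a fixed channel, and notes that $\ell_1$ minimization with one input takes about $SK$ samples. The near-optimal single-input result of [13] concerns signals that are sparse in random dictionaries and have a dominant coefficient.

## III. Mathematical Argument

The anchors depend on the codes. We handle this by proving a null space inequality that holds for all accurate anchors at once, in place of a dual certificate.

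### A. Conditions and lemmas

Put $u_n=h_n/\|h_n\|$. Given orthogonal projectors $P$ on $\mathbb R^L$ and $\Pi$ on $\mathbb R^N$, let $T\subset\mathbb R^{L\times N}$ be the subspace with projector

$$\mathcal P_T(X)=PX+(I-P)X\Pi,$$

and write $\tilde P=FPF^{\mathrm H}$.

A *weight* is a positive $L\times N$ array with $w_{-\ell,n}=w_{\ell n}$. For $X\in\mathbb R^{L\times N}$ and $\Delta=(\Delta_n)_n$ with $\Delta_n\in\mathbb R^{L\times K}$, set

$$\|X\|_w=\sum_{\ell,n}w_{\ell n}|\hat X[\ell,n]|,\qquad \|\Delta\|_w=\sum_{\ell,n}w_{\ell n}\|\hat\Delta_n[\ell,\cdot]\|.$$

The matrices $W_n=F^{\mathrm H}\operatorname{diag}(w_{\cdot n})F$ are real and symmetric. Let $G=[W_1g_1,\dots,W_Ng_N]$, with independent standard Gaussian vectors $g_n$. Let $\mathcal R^*$ be the dual norm of $\mathcal R$, and write $\|\zeta\|_{(\Lambda)}=(\mathbb E|\zeta|^\Lambda)^{1/\Lambda}$. The hypotheses of each theorem force $\Lambda\ge1$.

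For a small absolute constant $c_0$, we seek a weight such that, for all $\ell,n$:

- **(A)** $|\hat u_n[\ell]|^2\le w_{\ell n}^2\le c_0/(K+\Lambda)$, and $\sum_\ell w_{\ell n}^2\le6$.
- **(B)** $\mathbb E\,|\widehat{\mathcal P_TG}[\ell,n]|^2\le c_0w_{\ell n}^2/\Lambda$.
- **(C)** $\gamma\|\mathcal R^*(G)\|_{(\Lambda)}\le1$.

The following lemmas are proved in Subsection D.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that, under (A)–(C) with $c_0$ small enough, the following holds with probability at least $1-e^{-\Lambda}$. Suppose that $\mathcal A_n(\Delta_n)=0$ for all $n$, and that*

$$\Delta_n=x_nm_n^{\mathrm T}+u_nd_n^{\mathrm T}+Y_n,\qquad \|X\|_w\le2\|\Delta\|_w,\qquad\sum_n\|d_n\|\le2\|\Delta\|_w, \tag{7}$$

*where $X=[x_1,\dots,x_N]$. Then*

$$\|\Delta\|_w\le C_0\Big(\gamma^{-1}\mathcal R(\mathcal P_{T^\perp}X)+\sum_n\|Y_n\|_*\Big). \tag{8}$$

We now fix $\epsilon=1/(8C_0)$, and then decrease $c_0$ as the next lemma requires.

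**Lemma 2.** *Under (A), with probability $1-\mathcal O(e^{-\Lambda})$, we have $\|(I-a_na_n^{\mathrm T})m_n\|\le\epsilon^2$ for all $n$.*

Put $\alpha_n=\langle a_n,m_n\rangle$ and $D=\operatorname{diag}(\alpha_n)$. On the event of Lemma 2, $1/2\le|\alpha_n|\le1$.

**Lemma 3.** *Suppose the diagonal entries of $\tilde P$ and $\Pi$ are at most $\rho>0$. For every weight $b$ there is a weight $w$ with $w^2\ge b$ entrywise and*

$$\mathbb E\,|\widehat{\mathcal P_TG}[\ell,n]|^2\le8\rho\,w_{\ell n}^2.$$

*Moreover, the largest entry, row sum and column sum of $w^2$ are at most twice those of $b$.*

The *polar factor* of a matrix is the product $UV^{\mathrm T}$ of the frames in its compact singular value decomposition. Let $E$ be the polar factor of $HD$.

**Lemma 4.** *In the setting of Theorem 1, let $P$ project onto the span of the $\phi_j$. Put $\xi_n=(\xi_{jn})_j$ and $M_n=\sum_{n'\ne n}\alpha_{n'}^2\xi_{n'}\xi_{n'}^{\mathrm T}$. With probability $1-\mathcal O(e^{-\Lambda})$,*

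$$|\hat E[\ell,n]|^2\lesssim\tilde P_{\ell\ell}\,\Lambda/N$$

*for every $\ell$ and every $n$ such that $M_n\succeq(N/16)I$.*

We also use the subgradient inequality for the nuclear norm. If $B$ has polar factor $UV^{\mathrm T}$, then

$$\|B+B'\|_*\ge\|B\|_*+\langle UV^{\mathrm T},B'\rangle+\|(I-UU^{\mathrm T})B'(I-VV^{\mathrm T})\|_*. \tag{9}$$

### B. A criterion for recovery

**Proposition 1.** *On the events of Lemmas 1 and 2, $(h_nm_n^{\mathrm T})_n$ is the unique minimizer of (3), provided that for all $X$,*

$$\mathcal R((H+X)D)\ge\mathcal R(HD)+\tfrac12\mathcal R(\mathcal P_{T^\perp}X)-\epsilon\gamma\|XD\|_w. \tag{10}$$

*Proof.* Let $Z_n=h_nm_n^{\mathrm T}+\Delta_n$ be feasible, with $\Delta\ne0$. Define

$$x_n=\Delta_na_n/\alpha_n,\quad \Delta_n'=\Delta_n(I-a_nm_n^{\mathrm T}/\alpha_n),\quad d_n=\Delta_n'^{\mathrm T}u_n,\quad Y_n=(I-u_nu_n^{\mathrm T})\Delta_n'.$$

By the definition of $x_n$, and by Parseval's identity with (A),

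$$\|XD\|_w\le\|\Delta\|_w,\qquad\sum_n\|\Delta_n^{\mathrm T}u_n\|\le\|\Delta\|_w. \tag{11}$$

The oblique projector $I-a_nm_n^{\mathrm T}/\alpha_n$ has norm at most $1/|\alpha_n|\le2$. Hence (7) holds, and so does (8).

Fix $n$ and drop the index. Let $v=Qm/\|Qm\|$. Since $\|Qm\|\ge\epsilon$, Lemma 2 gives $\|(I-aa^{\mathrm T})v\|\le\epsilon$, and therefore $\|Qv\|\le2\epsilon$. Since $Ya=0$, we also have $YQ=Y$ and $\|Yv\|\le\epsilon\|Y\|$.

The polar factor of $hm^{\mathrm T}Q$ is $uv^{\mathrm T}$, and

$$(I-uu^{\mathrm T})\,\Delta Q\,(I-vv^{\mathrm T})=Y(I-vv^{\mathrm T}).$$

Thus (9) gives

$$\|ZQ\|_*-\|hm^{\mathrm T}Q\|_*\ge\tfrac12\|Y\|_*-2\epsilon\|\Delta^{\mathrm T}u\|.$$

Sum over $n$, and note that $[Z_1a_1,\dots,Z_Na_N]=(H+X)D$. By (10), (11) and (8), the objective exceeds its value at the truth by at least

$$\tfrac12\mathcal R(\mathcal P_{T^\perp}X)+\frac\gamma2\sum_n\|Y_n\|_*-3\epsilon\gamma\|\Delta\|_w\ \ge\ \gamma\Big(\frac1{2C_0}-3\epsilon\Big)\|\Delta\|_w>0.\qquad\square$$

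### C. Proofs of the theorems

*Common part of Theorems 1 and 2.* Let $P,\Pi$ project onto the column and row spaces of $H$, and let $\rho$ be the largest diagonal entry of $\tilde P$ and $\Pi$. Apply Lemma 3 to

$$b_{\ell n}=1/L+|\hat u_n[\ell]|^2+\tilde P_{\ell\ell}/r,$$

whose columns sum to 3. We will check that

$$\max b_{\ell n}\le\frac{c_0}{2(K+\Lambda)},\qquad\rho\le\frac{c_0}{8\Lambda},\qquad\max_\ell\sum_nb_{\ell n}\lesssim\frac{\mu^2N}{L}. \tag{12}$$

The first two bounds give (A) and (B).

For (C), note that in the real sine and cosine basis, $G$ has independent $\mathcal N(0,w_{\ell n}^2)$ entries. For such matrices, [14, Thm. 3.1] gives

$$\mathbb E\|G\|\lesssim\max_n\|w_{\cdot n}\|+\max_\ell\|w_{\ell\cdot}\|+\sqrt{\log(LN)}\,\max w_{\ell n}.$$

By Gaussian concentration, passing to the $\Lambda$th moment adds $\mathcal O(\sqrt\Lambda\max w_{\ell n})$. The total is $\mathcal O(1+\mu\sqrt{N/L})$, so (C) holds for small $c_1$.

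For (10), let $\Pi'$ project onto the row space of $HD$. Then $\Pi'D^{-1}(I-\Pi)=0$, so

$$\mathcal P_{T^\perp}X=\big[(I-P)XD(I-\Pi')\big]D^{-1}(I-\Pi).$$

Since $\|D^{-1}\|\le2$, inequality (9) yields

$$\|(H+X)D\|_*\ge\|HD\|_*+\langle E,XD\rangle+\tfrac12\|\mathcal P_{T^\perp}X\|_*.$$

Because $w_{\ell n}^2\ge\tilde P_{\ell\ell}/r$, condition (10) follows from

$$|\hat E[\ell,n]|\le\epsilon\gamma\sqrt{\tilde P_{\ell\ell}/r}\qquad\text{for all }\ell,n. \tag{13}$$

It remains to verify (12) and (13).

*Proof of Theorem 2.* Here $b_{\ell n}\le3\mu^2/L$ and $\rho\le\max(\mu^2r/L,\nu^2r/N)$, so (5) implies (12).

Write $\Pi=VV^{\mathrm T}$ with $V^{\mathrm T}V=I$. Then $\Pi'=DV(V^{\mathrm T}D^2V)^{-1}V^{\mathrm T}D$, so $\Pi'_{nn}\le4\Pi_{nn}$. As $E=PE\Pi'$ and $\|E\|=1$,

$$|\hat E[\ell,n]|^2\le\tilde P_{\ell\ell}\Pi'_{nn}\le4\tilde P_{\ell\ell}\,\nu^2r/N.$$

Thus (13) holds once $2\nu r(N^{-1/2}+\mu L^{-1/2})\le\epsilon c_1$, which (5) ensures. $\square$

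*Proof of Theorem 1.* We have $\tilde P_{\ell\ell}\le\mu^2r/L$. Conditionally on the magnitudes $|\xi_{jn}|$, we can write $\hat u_n[\ell]=\sum_j\pm t_j\hat\phi_j[\ell]$, with independent signs and $\sum_jt_j^2=1$. Hoeffding's inequality gives

$$\mathbb P\big(|\hat u_n[\ell]|^2>t\mu^2/L\big)\le4e^{-t/4}.$$

These variables are independent over $n$. By Bernstein's inequality and union bounds, with probability $1-\mathcal O(e^{-\Lambda})$,

$$\max_{\ell,n}|\hat u_n[\ell]|^2\lesssim\mu^2\Lambda/L,\qquad\max_\ell\sum_n|\hat u_n[\ell]|^2\lesssim\mu^2N/L.$$

The singular values of $\Xi=[\xi_1,\dots,\xi_N]$ are within $\sqrt r+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ [15]. So with probability $1-\mathcal O(e^{-\Lambda})$,

$$\Xi\Xi^{\mathrm T}\succeq(N/2)I,\qquad\max_n\|\xi_n\|^2\lesssim r+\Lambda.$$

Hence $\Pi_{nn}=\xi_n^{\mathrm T}(\Xi\Xi^{\mathrm T})^{-1}\xi_n\lesssim(r+\Lambda)/N$. Together with (4), these bounds give (12). They depend only on $\Xi$, so Lemmas 1 and 2 apply conditionally on $\Xi$.

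On the event of Lemma 2, $M_n\succeq\frac14(\Xi\Xi^{\mathrm T}-\xi_n\xi_n^{\mathrm T})\succeq(N/16)I$ for every $n$. Intersect with the event of Lemma 4. Then (13) holds once $\sqrt{r\Lambda}\,(N^{-1/2}+\mu L^{-1/2})$ is below a small absolute constant, which (4) ensures. $\square$

*Proof of Theorem 3.* Let $P$ project onto the support of $h$, and let $\Pi=0$, so that $\rho=S/L$. Apply Lemma 3 to

$$b_\ell=1/L+|\hat u[\ell]|^2+|\hat s[\ell]|^2/(\epsilon\gamma)^2.$$

By (6) we have $S\le(\epsilon\gamma)^2$, hence $\sum_\ell b_\ell\le3$. Also $8\rho\le c_0/\Lambda$, and

$$\max_\ell b_\ell\le\frac{2\mu^2(h)}L+\frac{\mu^2(s)S\Lambda}{\epsilon^2c_1^2L^2}\le\frac{c_0}{2(K+\Lambda)}.$$

This gives (A) and (B). Each entry of $G$ has variance $\sum_\ell w_\ell^2/L\le6/L$. So $\mathcal R^*(G)=\|G\|_\infty$ satisfies $\|\mathcal R^*(G)\|_{(\Lambda)}\lesssim\sqrt{\Lambda/L}$, which gives (C). Finally,

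$$\|\alpha(h+x)\|_1\ge\|\alpha h\|_1-|\langle s,\alpha x\rangle|+\tfrac12\|(I-P)x\|_1.$$

Since $|\hat s[\ell]|\le\epsilon\gamma w_\ell$, this implies (10). $\square$

### D. Proofs of the lemmas

We use the Chevet–Gordon inequality and Gaussian concentration [15]. For a fixed matrix $B$ and a standard Gaussian $L\times K$ matrix $C$,

$$\mathbb P\big(\|BC\|>\|B\|_F+(\sqrt K+t)\|B\|\big)\le e^{-t^2/2}. \tag{14}$$

The term $\|B\|_F$ may be omitted when $B$ is a row vector.

We also use symmetrization and the contraction principle [16, Lemma 6.3, Thm. 4.12]. For independent symmetric random linear forms $\zeta_i$ and a bounded set $\mathcal S$, they give

$$\Big\|\sup_{\mathcal S}\Big|\sum_i\big(|\zeta_i|-\mathbb E|\zeta_i|\big)\Big|\Big\|_{(\Lambda)}\le4\Big\|\sup_{\mathcal S}\Big|\sum_i\zeta_i\Big|\Big\|_{(\Lambda)}. \tag{15}$$

Following (15) with an entrywise bound on a projected random vector is an idea from the theory of $\ell_1$ embeddings [17], [18].

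*Proof of Lemma 1.* Let $\mathcal S$ be the deterministic set of all $\Delta$ with $\|\Delta\|_w=1$ that have a decomposition (7) for which the bracket in (8) is at most $1/C_0$. By homogeneity, it suffices to show that $\mathcal S$ misses the null space. Define

$$\zeta_{\ell n}(\Delta)=w_{\ell n}\operatorname{Re}\sum_k\hat\Delta_n[\ell,k]\,\hat C_n[\ell,k].$$

These forms vanish on the null space. Each is a centered Gaussian with standard deviation at least $w_{\ell n}\|\hat\Delta_n[\ell,\cdot]\|/\sqrt2$. Hence $\sum\mathbb E|\zeta_{\ell n}|\ge1/\sqrt\pi>1/2$ on $\mathcal S$. If $\mathcal S$ meets the null space, then

$$\Theta:=\sup_{\mathcal S}\Big|\sum_{\ell,n}\big(|\zeta_{\ell n}|-\mathbb E|\zeta_{\ell n}|\big)\Big|\ge\tfrac12.$$

We have $\zeta_{-\ell,n}=\zeta_{\ell n}$. After merging each such pair the forms are independent, so (15) applies. By Parseval's identity,

$$\sum_{\ell,n}\zeta_{\ell n}(\Delta)=\sum_n\langle W_nC_n',\Delta_n\rangle,$$

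where the time reversal $C_n'[t,k]=C_n[-t,k]$ is again standard Gaussian.

Realize $G$ with $g_n=C_n'm_n$. Insert (7), and split $\langle G,X\rangle=\langle\mathcal P_TG,X\rangle+\langle G,\mathcal P_{T^\perp}X\rangle$. This bounds $\sup_{\mathcal S}|\sum\zeta_{\ell n}|$ by

$$2\max_{\ell,n}\frac{|\widehat{\mathcal P_TG}[\ell,n]|}{w_{\ell n}}+2\max_n\|u_n^{\mathrm T}W_nC_n'\|+\frac1{C_0}\Big(\gamma\mathcal R^*(G)+\max_n\|W_nC_n'\|\Big).$$

A maximum over at most $LN$ variables increases $\|\cdot\|_{(\Lambda)}$ by a factor of at most $(LN)^{1/\Lambda}\le e$. In this norm, the first term is $\mathcal O(\sqrt{c_0})$ by (B). The second is $\mathcal O(\sqrt{c_0})$ by (A) and (14). The bracket is $\mathcal O(1)$ by (A), (C) and (14).

Hence $\|\Theta\|_{(\Lambda)}\lesssim\sqrt{c_0}+1/C_0$. Choose the constants so that $\|\Theta\|_{(\Lambda)}\le1/(2e)$. Markov's inequality gives $\mathbb P(\Theta\ge1/2)\le e^{-\Lambda}$. $\square$

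*Proof of Lemma 2.* Fix $n$ and drop the index. Put $g=Cm$ and $C_\perp=C(I-mm^{\mathrm T})$. These are independent, and $\Omega$ is a function of $g$. With $p_\ell=|\hat u[\ell]|^2$ and $\chi_\ell=|\hat g[\ell]|^2$,

$$|\hat y[\ell]|^2/\|y\|^2=p_\ell\chi_\ell\Big/\sum_ip_i\chi_i.$$

The $\chi_\ell$ are independent apart from the relation $\chi_{-\ell}=\chi_\ell$. Each is standard exponential or the square of a standard normal. In both cases $\mathbb E\chi_\ell=1$ and $\mathbb E\min(\chi_\ell,10)^2\ge1.9$.

We have $\sum p_\ell=1$, and by (A), $\max p_\ell\le c_0/(K+\Lambda)\le\tau/10$. For small $c_0$, Bernstein's inequality gives, with probability $1-\mathcal O(e^{-2\Lambda})$,

$$\sum p_\ell\chi_\ell\le1.1,\qquad\sum p_\ell\min(\chi_\ell,10)^2\ge1.7.$$

The $\ell$th Fourier multiplier of $\Omega$ is then at least $p_\ell\min(\chi_\ell,10)/1.1$. Therefore $q:=g^{\mathrm T}\Omega g\ge3/2$.

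Condition on $g$ and let $\eta=\epsilon^2/5$. We have $\operatorname{tr}\Omega\le1$, $\|\Omega\|\le\tau$ and $\sqrt\tau(\sqrt K+2\sqrt\Lambda)\le\eta$. By (14), except with probability $2e^{-2\Lambda}$,

$$\|C_\perp^{\mathrm T}\Omega C_\perp\|\le(1+\eta)^2\le5/4,\qquad\|C_\perp^{\mathrm T}\Omega g\|\le\eta\sqrt q.$$

The leading eigenvalue $\lambda$ of $C^{\mathrm T}\Omega C$ is at least $q$. The vector $a_\perp=(I-mm^{\mathrm T})a$ satisfies

$$\lambda a_\perp=\alpha\,C_\perp^{\mathrm T}\Omega g+C_\perp^{\mathrm T}\Omega C_\perp a_\perp.$$

Hence $\|(I-aa^{\mathrm T})m\|=\|a_\perp\|\le\eta\sqrt q/(q-5/4)\le5\eta=\epsilon^2$. A union bound over $n$ finishes the proof. $\square$

*Proof of Lemma 3.* We use the iteration of Rubio de Francia [19]. Write $B^\circ$ for the array of squared moduli of the entries of $B$, and define

$$\mathcal M(b)=2\tilde P^\circ b+2(I-\tilde P)^\circ\,b\,\Pi^\circ.$$

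The entries of $\hat G$ are orthogonal random variables with second moments $w_{\ell n}^2$. Therefore $\mathbb E|\widehat{\mathcal P_TG}[\ell,n]|^2\le\mathcal M(w^2)_{\ell n}$.

If $B$ is an orthogonal projector, the row and column sums of $B^\circ$ are the diagonal entries of $B$. So $\mathcal M$ multiplies the largest entry, row sum and column sum of a nonnegative array by at most $4\rho$. It preserves evenness in $\ell$, because $P$ is real. The array

$$w^2=\sum_{j\ge0}(8\rho)^{-j}\mathcal M^j(b)$$

thus obeys the three stated bounds, and $\mathcal M(w^2)=8\rho(w^2-b)\le8\rho w^2$. $\square$

*Proof of Lemma 4.* Let $\Phi=[\phi_1,\dots,\phi_r]$ and $\Sigma=\operatorname{diag}(\sigma_j)$. Fix $n$ with $M_n\succeq(N/16)I$, and put $B=\Sigma M_n\Sigma$ and $z=\Sigma\xi_n$. The $n$th column of $E$ is $\alpha_n\Phi(B+\alpha_n^2zz^{\mathrm T})^{-1/2}z$.

The identity $x^{-1/2}=\frac2\pi\int_0^\infty(x+t^2)^{-1}dt$ and the Sherman–Morrison formula give

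$$(B+\alpha_n^2zz^{\mathrm T})^{-1/2}z=\frac2\pi\int_0^\infty\varphi(t)(B+t^2I)^{-1}z\,dt,\qquad\varphi(t)=\frac1{1+\alpha_n^2z^{\mathrm T}(B+t^2I)^{-1}z}.$$

The function $\varphi$ is nondecreasing, with values in $(0,1]$. Let $\lambda_1\le\dots\le\lambda_r$ be the eigenvalues of $B$, with orthonormal eigenvectors $v_i$. The integral expression equals $\sum_i\psi_iv_iv_i^{\mathrm T}B^{-1/2}z$, where

$$\psi_i=\frac2\pi\int_0^\infty\frac{\varphi(t\sqrt{\lambda_i})}{1+t^2}\,dt,\qquad0=:\psi_0\le\psi_1\le\dots\le\psi_r\le1.$$

With $J_k=\sum_{i\ge k}v_iv_i^{\mathrm T}$, we have $\sum_i\psi_iv_iv_i^{\mathrm T}=\sum_k(\psi_k-\psi_{k-1})J_k$. Hence

$$|\hat E[\ell,n]|\le\max_{k\le r}\big|\hat\Phi[\ell,\cdot]\,J_kB^{-1/2}\Sigma\,\xi_n\big|.$$

Each anchor uses only its own output and code, so $M_n$, $B$ and the $J_k$ are independent of $\xi_n$. Moreover, $\|B^{-1/2}\Sigma\|^2=\|M_n^{-1}\|\le16/N$, whatever $\Sigma$ is. Conditionally on $M_n$, each variable in the maximum is thus a centered Gaussian with second moment at most $16\tilde P_{\ell\ell}/N$. A union bound over the $rLN\le(LN)^2$ triples $(k,\ell,n)$ completes the proof. $\square$

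## IV. Limits on recovery

We first show that the dimensional scalings in Theorem 1 cannot be improved beyond logarithms.

**Proposition 2.** *Let $K\ge2$ and $1\le r\le\min(L,N)$, and suppose $(L-r)(N-r)<N(K-1)$. For almost all codes, unit messages and rank-$r$ matrices $H$, the outputs do not determine the messages up to sign. In particular, generic identifiability requires $N>r$ and $L\ge K+r$.*

*Proof.* The unknowns range over an analytic manifold of dimension $r(L+N-r)+N(K-1)>LN$. Off a null set, the differential of the output map has locally constant rank. By the rank theorem, the fiber through such a point contains a curve.

Almost surely, no Fourier coefficient of any $C_nm_n$ vanishes. Near such a point the messages and outputs determine $H$, so the messages must vary along the curve. $\square$

Next, the original program cannot attain these scalings.

**Proposition 3.** *For fixed $H$ and messages, the probability that $(h_nm_n^{\mathrm T})_n$ minimizes (2) is at most $L\|H\|_F^2/(K\|H\|_*^2)$.*

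*Proof.* The true array has the same nonzero singular values as $H$. Project each Fourier row $\hat h_n[\ell]m_n^{\mathrm T}$ onto the line spanned by the conjugate of $\hat C_n[\ell,\cdot]$. This preserves the measurements and the conjugate symmetry, so it produces a real feasible array $Z^\flat$.

Each line is uniformly distributed, hence $\mathbb E\|Z^\flat\|_F^2=\|H\|_F^2/K$. If the truth is a minimizer, then $\|H\|_*^2\le\|Z^\flat\|_*^2\le L\|Z^\flat\|_F^2$. Markov's inequality gives the claim. $\square$

In Theorem 1 with equal $\sigma_j$, the nonzero singular values of $H$ are within a factor 2 of each other with high probability. Program (2) then succeeds with probability at most $4L/(rK)+\mathcal O(e^{-\Lambda})$. For example, take $\mu=1$ and $N=L$, with $K=r$ a small multiple of $L/\log L$. As $L$ grows, the success probability of (3) tends to one and that of (2) tends to zero.

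## V. Conclusion

Diverse inputs allow blind deconvolution when the channel is neither fixed nor confined to a known subspace. For independent fading among $r$ unknown incoherent modes, program (3) is exact within logarithmic factors of the count of unknowns. For sparse channels with incoherent signs, one input is enough.

For arbitrary variation of rank $r$, our bound is quadratic in $r$, and we do not know whether an efficient decoder can make it linear. The results concern noiseless data. We have not optimized the constants or tested the program numerically.

## References

[1] A. Ahmed, A. Cosse, and L. Demanet, "A convex approach to blind deconvolution with diverse inputs," in *Proc. IEEE CAMSAP*, 2015.

[2] A. Ahmed, B. Recht, and J. Romberg, "Blind deconvolution using convex programming," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] M. Nicoli, O. Simeone, and U. Spagnolini, "Multislot estimation of fast-varying space-time communication channels," *IEEE Trans. Signal Process.*, vol. 51, 2003.

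[4] A. Ahmed and L. Demanet, "Leveraging diversity and sparsity in blind deconvolution," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[5] A. Cosse, "From blind deconvolution to blind super-resolution through convex programming," arXiv:1709.09279, 2017.

[6] S. Ling and T. Strohmer, "Self-calibration and bilinear inverse problems via linear least squares," *SIAM J. Imaging Sci.*, vol. 11, 2018.

[7] D. Yang, G. Tang, and M. B. Wakin, "Super-resolution of complex exponentials from modulations with unknown waveforms," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[8] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[9] P. Netrapalli, P. Jain, and S. Sanghavi, "Phase retrieval using alternating minimization," in *Proc. NIPS*, 2013.

[10] Y. Chen and E. J. Candès, "Solving random quadratic systems of equations is nearly as easy as solving linear systems," *Comm. Pure Appl. Math.*, vol. 70, 2017.

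[11] S. Bahmani and J. Romberg, "Phase retrieval meets statistical learning theory: A flexible convex relaxation," in *Proc. AISTATS*, 2017.

[12] A. Eftekhari, D. Yang, and M. B. Wakin, "Weighted matrix completion and recovery with prior subspace information," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[13] K. Lee, Y. Li, M. Junge, and Y. Bresler, "Blind recovery of sparse signals from subsampled convolution," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[14] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, 2016.

[15] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001; Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

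[17] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, vol. 108, 1990.

[18] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *Proc. STOC*, 2015.

[19] J. L. Rubio de Francia, "Factorization theory and $A_p$ weights," *Amer. J. Math.*, vol. 106, 1984.
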